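\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\BE}{\dim_{\mathrm{BE}}}
\newcommand{\golf}{\textsc{Golf}}
\newcommand{\olive}{\textsc{Olive}}

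\title{Low Bellman Eluder Dimension Is Universal: A Characterization of Sample-Efficient RL, and Exponential Separations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low Bellman Eluder (BE) dimension is a sufficient condition for sample-efficient Reinforcement Learning (RL). We prove that it is also necessary, up to the choice of representation. Take any finite class of environments, Markov or not, that some algorithm learns in $n$ episodes. We construct a fixed interface that turns one real episode into one episode of a three-step MDP. The resulting problem is realizable, satisfies generalized completeness, and has BE dimension polynomial in $n$, the inverse accuracy, and the bit lengths of an environment and a trajectory. Thus the algorithm \golf\ of Jin, Liu and Miryoosefi can learn every learnable class of polynomial description length. The result uses the BE dimension with respect to Dirac distributions, and it fails for the neighboring conditions. We give easily learnable classes for which \emph{every} representation of polynomial horizon has exponential BE dimension with respect to roll-in distributions, and likewise for Bellman rank, Eluder dimension and coverability.
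\end{abstract}

\section{Introduction}

Exploration in a large environment takes exponentially many episodes unless the problem has structure. The theory of RL with function approximation has therefore produced a list of sufficient conditions, including low Bellman rank \citep{jiang2017}, low Eluder dimension \citep{russo2013,wang2020} and coverability \citep{xie2023}. In search of the weakest such condition, \citet{jin2021} introduced the Bellman Eluder (BE) dimension, which covers the first two. They showed that two optimistic algorithms, \golf\ and \olive, are efficient when it is small.

Low BE dimension has since appeared to be far from necessary. With the natural value classes, it does not explain model-based tractability \citep{sun2019}, coverability \citep{xie2023}, or partial observability \citep{liu2023}. Each gap has motivated a broader complexity measure. These comparisons, however, hold the representation fixed. The states shown to a learner, its internal rewards and its function class are all design choices. This suggests a different form of the question.
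\begin{center}
\textbf{Does every sample-efficiently learnable RL problem have low BE dimension\\ in some representation?}
\end{center}

We answer yes for all classes whose environments and trajectories can be named with polynomially many bits. Our contributions are as follows.
\begin{itemize}
\item We prove a converse to the guarantee of \golf. Every such learnable class has a representation of polynomial BE dimension (Theorem~\ref{thm:main}). Hence the existence of this representation is \emph{necessary and sufficient} for sample-efficient RL (Corollary~\ref{cor:iff}). The proof starts from an eluder-type inequality that every adaptive algorithm obeys (Lemma~\ref{lem:self}).

\item \citet{jin2021} study the BE dimension for two families of distributions, Dirac and roll-in, which are incomparable in a fixed representation. We prove that only the Dirac family is universal. There is a learnable class whose roll-in BE dimension is exponential in every representation of polynomial horizon (Theorem~\ref{thm:rollin}). So the condition behind \olive, and with it low Bellman rank, is not necessary.

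\item We prove the same negative result for Eluder dimension and for coverability (Proposition~\ref{prop:others}). Freedom of representation therefore does not make every sufficient condition universal.
\end{itemize}

The scope of the positive result should be kept in mind. It concerns the best representation, and does not say that a given value class has low BE dimension. Its hypotheses are pairs of a policy and a value function, and realizability refers to a near-optimal policy rather than to $Q^\star$. It loses polynomial factors, and it makes no claim about computation.

\subsection{Related works}

\paragraph{Sufficient conditions.}
Bilinear classes \citep{du2021}, Bellman representability \citep{foster2021}, admissible Bellman characterization \citep{chen2023} and the generalized eluder coefficient \citep{zhong2022} gain generality by replacing the Bellman error with other discrepancies. \citet{liu2023} assume an eluder-type condition on total variation distances, and verify it for many partially observable problems. Lemma~\ref{lem:self} is an inequality of that kind, but we derive it from the mere existence of a learner. We then return to ordinary Bellman residuals, for which Theorem~\ref{thm:rollin} shows that a real obstacle must be overcome.

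\paragraph{Necessary conditions.}
The closest earlier result is the characterization by the Decision-Estimation Coefficient \citep{foster2021,foster2023}; see \citet{liu2025} for a recent model-free upper bound. That characterization also pays for the log-size of the model class, and it is quantitatively much sharper than ours. It is the value of a game over the model class, and it is attained by an algorithm that solves this game in every round. It does not show that an eluder condition on Bellman errors is necessary, or that optimistic value fitting suffices. Those are the questions settled here.

\paragraph{Borrowed ideas.}
Running a learner in a reference model to obtain an exploration policy comes from the lower bounds of \citet{foster2021,foster2023}. Attaching an experiment to each hypothesis goes back to \citet{chernoff1959}. Proposition~13 of \citet{jin2021} already uses the fact that large residuals shorten independent sequences. Our hashing at all scales is in the spirit of \citet{valiant1986}. The separations use the hardness of parities for statistical queries \citep{kearns1998}, one-time pads, and the ``cheating code'' bandit \citep{foster2021}. Universality theorems of a similar form are known for evolvability \citep{feldman2008} and for gradient descent \citep{abbe2020}.

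\section{Preliminaries}

An episode produces a trajectory $x=(a_1,o_1,\dots,a_H,o_H)$ of actions and observations, from a finite set $\cX$. Rewards are part of the observations, so the return is a known function $R:\cX\to[0,1]$. An \emph{environment} $M$ specifies the law of each observation given everything before it. This includes MDPs, POMDPs and bandits ($H=1$).

Policies may be randomized and history-dependent, so a mixture of policies is a policy. The law of a trajectory factors as $P_M^\pi(x)=\pi(x)M(x)$. Here $\pi(x)$ is the product of the action probabilities and $M(x)$ is the product of the observation probabilities. In particular, the total variation distance
\[
\TV_\pi(M,M'):=\tfrac12\sum_{x}\pi(x)\,|M(x)-M'(x)|
\]
is linear in $\pi$. We write $V_M(\pi)$ for the expected return, and $V_M^\star=\max_\pi V_M(\pi)$.

\paragraph{Sample complexity.}
An $n$-episode learner chooses policies $\pi_1,\dots,\pi_{n+1}$, where $\pi_t$ is a function of the first $t-1$ trajectories and $\pi_{n+1}$ is the output.\footnote{Private randomness adds nothing. Its conditional law given the past trajectories does not depend on $M$, so it can be absorbed into the randomized policies.} For a finite class $\cM$, let $n(\cM,\epsilon)$ be the least $n$ for which some learner has $V_M^\star-\E_M[V_M(\pi_{n+1})]\le\epsilon$ for all $M\in\cM$. The \emph{description length} of the class is
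\[
\iota:=\log_2(2|\cM||\cX|).
\]

\subsection{Function approximation and BE dimension}

Consider a finite episodic MDP with horizon $\bar H$, a fixed initial state $s_1$, and deterministic nonnegative rewards whose sum is at most one. The state and action sets may vary with the step.

A \emph{hypothesis} $f$ consists of a deterministic policy $\pi_f$ and functions $f_1,\dots,f_{\bar H}$ from state-action pairs to $[0,1]$. We set $f_{\bar H+1}=0$ and
\[
(\cT_hf)(s,a):=r_h(s,a)+\E\big[f_{h+1}(s',\pi_f(s'))\mid s,a\big].
\]
We call $f$ \emph{valid} if $f_h=\cT_hf$ for all $h$, that is, if $f$ is the $Q$-function of $\pi_f$. When $\pi_f$ is greedy, $\cT_h$ is the Bellman optimality operator and validity means $f=Q^\star$. Like \citet{jiang2017}, we allow a hypothesis to carry its own policy, and we do not require a class $\cF$ of hypotheses to be a product over steps.

The average Bellman error is $\cE(f,\pi,h):=\E_\pi[(f_h-\cT_hf)(s_h,a_h)]$. Telescoping gives
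\begin{equation}\label{eq:tele}
f_1(s_1,\pi_f(s_1))-\E_{\pi_f}\Big[\sum_h r_h\Big]=\sum_{h}\cE(f,\pi_f,h).
\end{equation}

\begin{definition}[BE dimension, \citealp{jin2021}]
Distributions $\mu_1,\dots,\mu_k$ are \emph{$\alpha$-independent} for a function class $\Phi$ if there are $\alpha'\ge\alpha$ and $\phi_1,\dots,\phi_k\in\Phi$ such that
\[
\sum_{i<j}(\E_{\mu_i}\phi_j)^2\le\alpha'^2\quad\text{and}\quad|\E_{\mu_j}\phi_j|>\alpha'\qquad\text{for all }j\in[k].
\]
Given families $\Pi=\{\Pi_h\}$, let $\BE(\cF,\Pi,\alpha)$ be the largest length, over all $h$, of a sequence in $\Pi_h$ that is $\alpha$-independent for $\{f_h-\cT_hf:f\in\cF\}$.
\end{definition}

The two standard families are $\cD_\Delta$, the point masses on state-action pairs, and $\cD_\cF$, the laws of $(s_h,a_h)$ under the policies $\pi_f$ with $f\in\cF$. The Eluder dimension $\dim_{\rm E}(\Phi,\alpha)$ is the largest length of a sequence of point masses that is $\alpha$-independent for $\Phi-\Phi$. The \emph{coverability} is $\max_h\inf_\nu\max_{\mu\in\cD_{\cF,h}}\|\mu/\nu\|_\infty$, where $\nu$ ranges over distributions.

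\section{Universality of Bellman Eluder Dimension}

We first say what a change of representation is.

\begin{definition}[Lift]
A \emph{lift} of $\cM$ assigns an MDP $\bar M$ to each $M\in\cM$. These MDPs share their states, actions and horizon $\bar H$. The lift has two further components, neither of which depends on $M$.
\begin{itemize}
\item A randomized \emph{simulator} receives the actions of an agent and returns states and rewards, while playing one episode in the real environment. If the real environment is $M$, the agent experiences exactly one episode of $\bar M$.
\item A \emph{decoder} maps each deterministic policy $\pi$ of the lifted MDP to a real policy $\pi^\downarrow$.
\end{itemize}
\end{definition}

The simulator uses a single real episode and keeps no memory between episodes. It therefore cannot run a learning algorithm on the agent's behalf. Lifts cover the usual design choices, such as using histories as states, encoding observations, adding macro-actions and shaping rewards. We write $\bar V_M(\pi)$, $\bar V^\star_M$, $\cE_M$ and $\BE^M$ for quantities computed in $\bar M$.

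\begin{definition}[Representation]\label{def:rep}
An \emph{$\epsilon$-representation} of $\cM$ is a lift together with a finite hypothesis class $\cF$, such that the following hold for every $M\in\cM$.
\begin{itemize}
\item \emph{Soundness:} $V_M^\star-V_M(\pi^\downarrow)\le4\big(\bar V_M^\star-\bar V_M(\pi)\big)+\epsilon$ for every deterministic $\pi$.
\item \emph{Realizability:} $\cF$ contains a hypothesis that is valid in $\bar M$ and whose policy is $\epsilon$-optimal in $\bar M$.
\end{itemize}
The representation is \emph{complete} with auxiliary classes $\cG_1,\dots,\cG_{\bar H}$ of $[0,1]$-valued functions if, in every $\bar M$, we have $\cT_hf\in\cG_h$ for all $f\in\cF$ and all $h$. We put $|\cG|:=\max_h|\cG_h|$.
\end{definition}

The last condition is the generalized completeness under which \golf\ operates. Our main theorem is the following.

\begin{theorem}[Low BE dimension is necessary]\label{thm:main}
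Let $\cM$ be any finite class of environments, let $\epsilon\in(0,1]$, and let $n=n(\cM,\epsilon)$. Then $\cM$ has a complete $\epsilon$-representation with $\bar H=3$, $|\cF|=|\cM|$ and $|\cG|\le|\cM|^2$, such that
\[
\max_{M\in\cM}\ \BE^M(\cF,\cD_\Delta,\epsilon/\bar H)\le\cO\big((n+1)^4\iota^4/\epsilon^{10}\big).
\]
\end{theorem}

Theorem~\ref{thm:main} assumes nothing about the environments or about how they are learned. For example, it applies to any subclass, of polynomial description length, of the low witness rank problems of \citet{sun2019} or the observable POMDPs of \citet{liu2023}. The other direction is the guarantee of \citet{jin2021}, restated for our hypotheses.

\begin{theorem}[Low BE dimension is sufficient, after \citealp{jin2021}]\label{thm:golf}
Suppose that $\cM$ has a complete $\epsilon$-representation in which $\min_{\Pi\in\{\cD_\Delta,\cD_\cF\}}\BE^M(\cF,\Pi,\epsilon/\bar H)\le d$ for all $M$, where $d\ge1$. Then running \golf\ through the simulator shows that, for an absolute constant $C$,
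\[
n(\cM,C\epsilon)\le\tilde\cO\big(\bar H^2d\log(2|\cF||\cG|)/\epsilon^2\big).
\]
\end{theorem}

Together, the two theorems give the characterization.

\begin{corollary}[Learnable $=$ low BE dimension]\label{cor:iff}
Let $\cM_1,\cM_2,\dots$ be finite classes, where $\cM_m$ has description length $\poly(m)$. The following are equivalent.
\begin{enumerate}
\item $n(\cM_m,\epsilon)\le\poly(m,1/\epsilon)$ for all $m$ and $\epsilon$.
\item For all $m$ and $\epsilon$, the class $\cM_m$ has a complete $\epsilon$-representation in which $\bar H$, $\log(|\cF||\cG|)$ and $\max_M\BE^M(\cF,\cD_\Delta,\epsilon/\bar H)$ are at most $\poly(m,1/\epsilon)$.
\end{enumerate}
\end{corollary}

\subsection{Relations with other tractable classes of RL problems}

One might suspect that lifts are flexible enough to make any sufficient condition necessary. The next two results rule this out.

\paragraph{Relation with roll-in distributions and Bellman rank.}
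The guarantee for \olive\ needs no auxiliary class, but it requires a small BE dimension with respect to $\cD_\cF$. This requirement cannot always be met.

\begin{theorem}[Learnable $\not\subset$ low roll-in BE dimension]\label{thm:rollin}
For every $m\ge1$ there is a class $\cM$ of bandit environments with $\iota=\cO(m^4)$ and $n(\cM,\epsilon)=\cO(m^2+m\log(1/\epsilon))$ that has the following property. For every $\epsilon\le1/40$, every $\epsilon$-representation of $\cM$, complete or not, satisfies
\[
\max_{M\in\cM}\ \BE^M(\cF,\cD_\cF,\epsilon/\bar H)\ge\frac{\sqrt\epsilon\,2^m}{40\bar H}-1.
\]
\end{theorem}

The bound holds however large $\cF$ is. Bellman rank $d$ with normalization $\zeta$ implies $\BE(\cF,\cD_\cF,\alpha)=\cO(1+d\log(1+\zeta/\alpha))$ \citep[Proposition~11]{jin2021}, so low Q-type Bellman rank is excluded as well. By Theorem~\ref{thm:main}, the same class has a representation of polynomial BE dimension with respect to $\cD_\Delta$.

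\paragraph{Relation with Eluder dimension and coverability.}
Let $\cF_h=\{f_h:f\in\cF\}$. Under standard completeness one can take $\cG_h=\cF_h$, and the second bound below is then about the Eluder dimension of the value class itself.

\begin{proposition}[Learnable $\not\subset$ low Eluder dimension $\cup$ coverable]\label{prop:others}
For every $m\ge1$ there is a class $\cM$ of bandit environments with $\iota=\cO(m)$ and $n(\cM,\epsilon)\le m+1$ that has the following property. For every $\epsilon\le1/40$ and every $\epsilon$-representation, some $\bar M$ has coverability at least $2^{m-12}/\bar H^3$. If the representation is complete, then also
\[
\max_h\dim_{\rm E}(\cF_h\cup\cG_h,\epsilon/\bar H)\ge\big\lfloor\sqrt{\epsilon2^m}/\bar H\big\rfloor.
\]
\end{proposition}

\section{The Universal Lift}\label{sec:lift}

In this section we give the construction for Theorem~\ref{thm:main}. Fix a learner that attains $n=n(\cM,\epsilon)$, and put $n'=n+1$. For each $A\in\cM$, imagine running the learner in $A$, and define
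\[
q_A:=\frac1{n'}\sum_{t=1}^{n'}\E_A[\pi_t],\qquad \hat\pi_A:=\E_A[\pi_{n'}],\qquad v_A:=V_A(\hat\pi_A)\ge V^\star_A-\epsilon.
\]
Thus $q_A$ is the policy of a random episode of the imagined run, and $\hat\pi_A$ is its average output. These objects are computed without any data. We use the parameters
\[
N=|\cM|,\quad B=|\cX|,\quad\kappa=\lceil\ln(N^3B)\rceil+1,\quad J=\lfloor\log_2(2\kappa B)\rfloor+1,\quad\alpha=\epsilon/3,\quad\lambda=\alpha/2.
\]

A \emph{tag} is either a triple $(x,j,\omega)$ with $x\in\cX$, $0\le j<J$ and $\omega\in[2^j]$, or a symbol $\bot_z$ with $z\in[B]$. A map $\chi$ sends tags to \emph{blocks} in $[B]$, with $\chi(\bot_z)=z$. We also use a table of bits $\sigma(M,A,\xi)$, indexed by two environments and a tag. Both $\chi$ and $\sigma$ are fixed in Appendix~\ref{app:main} by the probabilistic method. The simulator is Algorithm~\ref{alg:lift}.

\begin{algorithm}[t]
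\caption{One episode of the universal lift}\label{alg:lift}
\begin{algorithmic}[1]
\STATE \textbf{Step 1.} The agent announces an environment $A\in\cM$ and receives reward $(1-v_A)/4$.
\STATE Toss a fair coin, hidden from the agent.
\IF{heads}
\STATE Run $q_A$ in the real environment and get $x$. Draw $j\in\{0,\dots,J-1\}$ and then $\omega\in[2^j]$ uniformly. Set the tag $\xi=(x,j,\omega)$ and the prize $w=v_A$.
\ELSE
\STATE Run $\hat\pi_A$ in the real environment and get $x$. Draw $z\in[B]$ uniformly. Set $\xi=\bot_z$ and $w=R(x)$.
\ENDIF
\STATE \textbf{Step 2.} Show the state $(A,\chi(\xi))$. There is one action, with reward $0$.
\STATE \textbf{Step 3.} Show the state $(A,\xi,w)$. The agent picks $(u,u')\in\{0,1\}^2$ and receives $uw/2+\lambda u'$.
\end{algorithmic}
\end{algorithm}

Each state determines the history before it, so the process is an MDP $\bar M$ for every real environment $M$. A policy that announces $A$ is decoded as $\hat\pi_A$.

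There is one hypothesis $f^M$ for each $M\in\cM$. Its policy announces $M$. At a state $(A,\xi,w)$ it picks
\[
u=\one\{A=M\},\qquad u'=\sigma(M,A,\xi).
\]
Its value function is the $Q$-function of this policy in $\bar M$. Finally, $\cG_h$ consists of the backups $\cT_hf^M$ computed in $\bar M'$, for all $M,M'\in\cM$.

\subsection{Key ideas in proving Theorem \ref{thm:main}}

Let $M^\star$ be the real environment. The proof has three steps, and its details are in Appendix~\ref{app:main}.

\paragraph{Step 1: Wrong hypotheses refute each other.}
If $A$ mispredicts the value of $\hat\pi_A$, then the run of the learner in $A$ must separate from its run in $M^\star$ at some episode. There are only $n'$ episodes. Among many wrong hypotheses, many pairs therefore separate at the same episode, and then the experiment of one refutes the other.

\begin{lemma}[Every learner satisfies an eluder inequality]\label{lem:self}
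Let $\alpha\in(0,1]$ and $k\ge2n'/\alpha$. Let $A_1,\dots,A_k$ and $M^\star$ be environments with $|v_{A_i}-V_{M^\star}(\hat\pi_{A_i})|\ge\alpha$ for all $i$. Then
\[
\sum_{i<j}\TV_{q_{A_i}}(A_j,M^\star)\ge\gamma k^2,\qquad\text{where }\gamma:=\frac{\alpha^2}{4n'^2}.
\]
\end{lemma}

\paragraph{Step 2: Turn total variation into a residual at a single state.}
In general, the mean of one fixed function cannot detect every distribution that is far from a given one. Conditioning on a block removes this obstacle. The odds of a tag $(x,j,\omega)$ against $\bot_z$ are proportional to the probability of the single trajectory $x$. We choose $\chi$ so that, for every pair of environments, \emph{every} block contains a tag whose odds reflect their distance. The random bits $\sigma$ then produce a noticeable Bellman residual with probability at least one half.

\paragraph{Step 3: Bound the independent sequences.}
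The bits $\sigma$ contribute at most $\lambda<\alpha$ to a residual. A residual above $\alpha$ can therefore occur only when a hypothesis is wrong about its own announcement. So every independent sequence consists of hypotheses to which Lemma~\ref{lem:self} applies. By Step 2, their residuals on the earlier states then add up to more than independence permits.

\section{The Limits of Roll-in Distributions}

We now explain the idea behind Theorem~\ref{thm:rollin}. The proof is in Appendix~\ref{app:rollin}.

In any lift, an average Bellman error is the mean of a bounded function of one real episode. Suppose that a hypothesis predicts a uniform vector from a subspace $W$ over $\mathbb F_2$, while the truth is uniform on an unknown hyperplane $U\subset W$. A learner finds $U$ from a few samples, but one mean almost never detects the mistake.

We place this choice at each of $m$ levels of a tree, with the chosen subspace serving as the address of the next experiment. This gives $2^m$ hypotheses, which we list in lexicographic order with $W$ before $U$. We want each of them to survive all experiments of its predecessors.

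The difficulty is the description length. Independent subspaces at all nodes would cost $2^m$ bits, so all nodes of a level must share their subspaces. But a hypothesis must predict the contents of the earlier branches, and these contents would reveal the hyperplanes that it is supposed not to know. We resolve this with a one-time pad. Each hypothesis stores every possible content of an earlier branch, each at a different address, and does not know which address is the real one.

\section{Conclusion}

For classes of polynomial description length, low BE dimension in some representation is equivalent to sample-efficient learnability. The same statement is false for the roll-in BE dimension, Bellman rank, Eluder dimension and coverability. We have not determined the best exponents in Theorem~\ref{thm:main}, or whether its dependence on $\log|\cX|$ can be removed. We also leave open which classes admit a representation that can be computed efficiently.

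\begin{thebibliography}{99}
\small
\bibitem[Abbe and Sandon(2020)]{abbe2020} E.~Abbe and C.~Sandon. On the universality of deep learning. \emph{NeurIPS}, 2020.
\bibitem[Chen et~al.(2023)]{chen2023} Z.~Chen, C.~J. Li, A.~Yuan, Q.~Gu, and M.~I. Jordan. A general framework for sample-efficient function approximation in reinforcement learning. \emph{ICLR}, 2023.
\bibitem[Chernoff(1959)]{chernoff1959} H.~Chernoff. Sequential design of experiments. \emph{Annals of Mathematical Statistics}, 30, 1959.
\bibitem[Du et~al.(2021)]{du2021} S.~S. Du, S.~M. Kakade, J.~D. Lee, S.~Lovett, G.~Mahajan, W.~Sun, and R.~Wang. Bilinear classes: A structural framework for provable generalization in RL. \emph{ICML}, 2021.
\bibitem[Feldman(2008)]{feldman2008} V.~Feldman. Evolvability from learning algorithms. \emph{STOC}, 2008.
\bibitem[Foster et~al.(2021)]{foster2021} D.~J. Foster, S.~M. Kakade, J.~Qian, and A.~Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
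\bibitem[Foster et~al.(2023)]{foster2023} D.~J. Foster, N.~Golowich, and Y.~Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. \emph{COLT}, 2023.
\bibitem[Jiang et~al.(2017)]{jiang2017} N.~Jiang, A.~Krishnamurthy, A.~Agarwal, J.~Langford, and R.~E. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. \emph{ICML}, 2017.
\bibitem[Jin et~al.(2021)]{jin2021} C.~Jin, Q.~Liu, and S.~Miryoosefi. Bellman Eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. arXiv:2102.00815, revision dated June 2021.
\bibitem[Kearns(1998)]{kearns1998} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{Journal of the ACM}, 45, 1998.
\bibitem[Liu et~al.(2023)]{liu2023} Q.~Liu, P.~Netrapalli, C.~Szepesv\'ari, and C.~Jin. Optimistic MLE: A generic model-based algorithm for partially observable sequential decision making. \emph{STOC}, 2023.
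\bibitem[Liu et~al.(2025)]{liu2025} H.~Liu, C.-Y. Wei, and J.~Zimmert. An improved model-free decision-estimation coefficient with applications in adversarial MDPs. arXiv:2510.08882, 2025.
\bibitem[Russo and Van~Roy(2013)]{russo2013} D.~Russo and B.~Van~Roy. Eluder dimension and the sample complexity of optimistic exploration. \emph{NeurIPS}, 2013.
\bibitem[Sun et~al.(2019)]{sun2019} W.~Sun, N.~Jiang, A.~Krishnamurthy, A.~Agarwal, and J.~Langford. Model-based RL in contextual decision processes: PAC bounds and exponential improvements over model-free approaches. \emph{COLT}, 2019.
\bibitem[Valiant and Vazirani(1986)]{valiant1986} L.~G. Valiant and V.~V. Vazirani. NP is as easy as detecting unique solutions. \emph{Theoretical Computer Science}, 47, 1986.
\bibitem[Wang et~al.(2020)]{wang2020} R.~Wang, R.~Salakhutdinov, and L.~F. Yang. Provably efficient reinforcement learning with general value function approximation. arXiv:2005.10804, 2020.
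\bibitem[Xie et~al.(2023)]{xie2023} T.~Xie, D.~J. Foster, Y.~Bai, N.~Jiang, and S.~M. Kakade. The role of coverage in online reinforcement learning. \emph{ICLR}, 2023.
\bibitem[Zhong et~al.(2022)]{zhong2022} H.~Zhong, W.~Xiong, S.~Zheng, L.~Wang, Z.~Wang, Z.~Yang, and T.~Zhang. GEC: A unified framework for interactive decision making in MDP, POMDP, and beyond. arXiv:2211.01962, 2022.
\end{thebibliography}

\appendix

\section{Proofs for the Universal Lift}\label{app:main}

\subsection{Proof of Lemma \ref{lem:self}}

\begin{proof}
Run the learner in $M^\star$ for $n'$ episodes, using its output in the last one. Let $x_1,\dots,x_{n'}$ be the trajectories. Given these, and independently over all pairs $(i,t)$, let $i$ \emph{reject} episode $t$ with probability $(1-A_i(x_t)/M^\star(x_t))_+$. Let $\tau_i$ be the first episode that $i$ rejects, or $\infty$ if there is none. Then
\[
m_i(x_{<t}):=\Pr(x_{<t},\ \tau_i\ge t)=\prod_{s<t}\pi_s(x_s)\min\{A_i(x_s),M^\star(x_s)\}\le\Pr_{A_i}(x_{<t}),
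\]
where $\Pr_{A_i}$ is the law of the run in $A_i$. Given $x_{<t}$ and all earlier rejections, $j$ rejects episode $t$ with probability
\[
\sum_x\pi_t(x)\big(M^\star(x)-A_j(x)\big)_+=\TV_{\pi_t}(A_j,M^\star).
\]

We first bound the probability of a tie from above. For $i\ne j$,
\[
\Pr(\tau_i=\tau_j=t)\le\sum_{x_{<t}}m_i(x_{<t})\TV_{\pi_t}(A_j,M^\star)\le\E_{A_i}\big[\TV_{\pi_t}(A_j,M^\star)\big].
\]
Summing over $t$ and using the linearity of $\TV_\pi$ in $\pi$ gives
\begin{equation}\label{eq:tie}
\Pr(\tau_i=\tau_j\le n')\le n'\,\TV_{q_{A_i}}(A_j,M^\star).
\end{equation}

Next we show that there are many ties. Since returns lie in $[0,1]$,
\begin{align*}
\alpha\le\E_{A_i}\big[\TV_{\pi_{n'}}(A_i,M^\star)\big]
&\le\sum_{x_{<n'}}m_i(x_{<n'})\TV_{\pi_{n'}}(A_i,M^\star)+\sum_{x_{<n'}}\big(\Pr_{A_i}-m_i\big)(x_{<n'})\\
&=\Pr(\tau_i=n')+\Pr(\tau_i<n').
\end{align*}
So $Z:=|\{i:\tau_i\le n'\}|$ has $\E Z\ge\alpha k\ge2n'$. By Cauchy--Schwarz, the number of pairs $i<j$ with $\tau_i=\tau_j\le n'$ is at least $Z^2/(2n')-Z/2$. Its expectation is therefore at least
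\[
\frac{(\E Z)^2}{2n'}-\frac{\E Z}2\ge\frac{(\E Z)^2}{4n'}\ge\frac{\alpha^2k^2}{4n'}.
\]
Comparing this with the sum of \eqref{eq:tie} over $i<j$ proves the lemma.
\end{proof}

\subsection{Choosing the blocks}

Let $p_M(\xi\mid A,z)$ be the probability of the tag $\xi$ in $\bar M$, given the state $(A,z)$. Put $e_M(A,z):=p_M(\bot_z\mid A,z)$. After any announcement, the tag $\bot_z$ has probability $1/(2B)$. So these quantities are well defined, and $e_M(A,z)>0$. For a tag $\xi=(x,j,\omega)$ in block $z$,
\begin{equation}\label{eq:odds}
\frac{p_M(\xi\mid A,z)}{e_M(A,z)}=\frac{B\,P^{q_A}_M(x)}{J2^j}.
\end{equation}

\begin{lemma}\label{lem:hash}
There is a map $\chi$ such that, for all $A,M,M'\in\cM$ and $z\in[B]$ with $\Delta:=\TV_{q_A}(M,M')>0$, block $z$ contains a tag $\xi\ne\bot_z$ with
\[
\left|\frac{p_M(\xi\mid A,z)}{e_M(A,z)}-\frac{p_{M'}(\xi\mid A,z)}{e_{M'}(A,z)}\right|\ge\frac{\Delta}{2\kappa J}.
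\]
\end{lemma}

\begin{proof}
Fix $A,M,M'$. Let $\delta(x)=|P_M^{q_A}(x)-P_{M'}^{q_A}(x)|$ and $\theta=\Delta/(2\kappa B)$. Call a tag $(x,j,\omega)$ \emph{good} if $\delta(x)2^{-j}\ge\theta$. By \eqref{eq:odds}, it suffices that every block contain a good tag.

Suppose $\delta(x)\ge\theta$, and let $j$ be the largest integer with $2^j\le\delta(x)/\theta$. Since $\delta(x)\le\Delta$, we have $0\le j<J$. So $x$ contributes at least $2^j\ge\delta(x)/(2\theta)$ good tags. As $\sum_x\delta(x)=2\Delta$ and $|\cX|=B$, the number of good tags is at least
\[
\frac{2\Delta-B\theta}{2\theta}\ge\frac{\Delta}{2\theta}=\kappa B.
\]
Assign all triples to blocks independently and uniformly. A given block receives no good tag with probability at most $(1-1/B)^{\kappa B}\le e^{-\kappa}$. Since $N^3Be^{-\kappa}<1$, a union bound over $(A,M,M',z)$ finishes the proof.
\end{proof}

We fix this map $\chi$ from now on.

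\subsection{Proof of Theorem \ref{thm:main}}

\paragraph{Step 1. The construction is a complete representation.}
The rewards are nonnegative and sum to at most $1/4+1/2+\lambda\le1$. In $\bar M$, a policy that announces $A$ has value at most
\[
\frac{1-v_A}4+\frac{v_A+V_M(\hat\pi_A)}4+\lambda=\frac{1+V_M(\hat\pi_A)}4+\lambda,
\]
with equality if it always picks $(1,1)$. Hence $\bar V^\star_M=(1+\max_AV_M(\hat\pi_A))/4+\lambda$. Moreover,
\[
V^\star_M-\epsilon\le v_M\le\max_AV_M(\hat\pi_A)\le V^\star_M.
\]
Soundness follows. The hypothesis $f^M$ is valid in $\bar M$ by definition, and its policy has value at least $(1+v_M)/4$. Its suboptimality is therefore at most $\epsilon/4+\lambda\le\epsilon$. Completeness holds by the definition of $\cG$. All backups lie in $[0,1]$, because $r_1\le1/4$ and $f^M_2,f^M_3\le1/2+\lambda$.

\paragraph{Step 2. Computing the residuals.}
Fix the real environment $M^\star$, and write $p_\star,e_\star$ for $p_{M^\star},e_{M^\star}$. The residual of $f^M$ at step 3 is zero. In $\bar M$, after the announcement $M$, the prize has conditional mean $v_M$ given any tag. Therefore
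\[
f^M_2(A,z)=\one\{A=M\}\frac{v_A}2+\lambda\sum_\xi p_M(\xi\mid A,z)\,\sigma(M,A,\xi).
\]
For fixed $A$, this varies by at most $\lambda$ over $z$. The residual at step 1 is a difference of two averages of this function over $z$, so it is at most $\lambda<\alpha$ in absolute value. Thus steps 1 and 3 have no nonempty $\alpha$-independent sequence. At step 2, the residual is
\begin{equation}\label{eq:res}
\phi_M(A,z)=\one\{A=M\}\frac{e_\star(A,z)}2\big(v_A-V_{M^\star}(\hat\pi_A)\big)+\lambda\sum_\xi(p_M-p_\star)(\xi\mid A,z)\,\sigma(M,A,\xi).
\end{equation}
The second term is at most $\lambda$ in absolute value.

\paragraph{Step 3. Random bits detect total variation.}
Draw all bits $\sigma(M,A,\xi)$ independently and uniformly, and let $\mu:=\alpha^3/(16\kappa J)$. We claim that if $M\ne A$ and $e_\star(A,z)\ge\alpha$, then
\begin{equation}\label{eq:mask}
\Pr_\sigma\big(|\phi_M(A,z)|\ge\mu\,\TV_{q_A}(M,M^\star)\big)\ge1/2.
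\end{equation}
Write $\Delta=\TV_{q_A}(M,M^\star)$, which we may assume is positive, and omit $(A,z)$ from the notation. Let $\nu=\max_\xi|p_M(\xi)-p_\star(\xi)|$, where the maximum includes $\bot_z$. If $\nu<\alpha/2$, then $e_M\ge\alpha/2$, and the tag $\xi$ from Lemma~\ref{lem:hash} gives
\[
\frac\Delta{2\kappa J}\le\frac{|p_M(\xi)e_\star-p_\star(\xi)e_M|}{e_Me_\star}\le\frac{\nu\,(e_\star+p_\star(\xi))}{e_Me_\star}\le\frac{2\nu}{\alpha^2}.
\]
Thus $\nu\ge\alpha^2\Delta/(4\kappa J)$, and this also holds trivially when $\nu\ge\alpha/2$. Now fix all bits except the one at a tag attaining $\nu$. The two possible values of \eqref{eq:res} differ by $\lambda\nu$. One of them therefore has absolute value at least $\lambda\nu/2\ge\mu\Delta$, which proves \eqref{eq:mask}.

\paragraph{Step 4. Fixing the bits.}
Let $k=\lfloor16/(\mu\gamma)^2\rfloor+1$. Then $k\ge2n'/\alpha$ and $k>32\kappa/\gamma$. Call a tuple $(M^\star,A_1,z_1,\dots,A_k,z_k)$ \emph{admissible} if the $A_i$ are distinct and, for all $i$,
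\[
e_\star(A_i,z_i)\ge\alpha\qquad\text{and}\qquad|v_{A_i}-V_{M^\star}(\hat\pi_{A_i})|\ge\alpha.
\]
Admissibility does not depend on $\sigma$.

Fix an admissible tuple. For $i<j$, let $\Delta_{ij}=\TV_{q_{A_i}}(A_j,M^\star)$, and let $I_{ij}$ indicate the event $|\phi_{A_j}(A_i,z_i)|\ge\mu\Delta_{ij}$. This indicator depends only on the bits $\sigma(A_j,A_i,\cdot)$. Since the $A_i$ are distinct, the indicators are independent. By Lemma~\ref{lem:self} and \eqref{eq:mask}, the sum $\sum_{i<j}\Delta_{ij}I_{ij}$ has mean at least $\gamma k^2/2$. Its terms lie in $[0,1]$, so by the multiplicative Chernoff bound it is below $\gamma k^2/4$ with probability at most $e^{-\gamma k^2/16}$.

There are at most $N(NB)^k\le e^{2\kappa k}$ admissible tuples, and $2\kappa k<\gamma k^2/16$. We can therefore fix $\sigma$ so that every admissible tuple satisfies
\begin{equation}\label{eq:large}
\sum_{i<j}|\phi_{A_j}(A_i,z_i)|\ge\mu\gamma k^2/4.
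\end{equation}

\paragraph{Step 5. Bounding the dimension.}
Suppose that, for some $M^\star$, the points $(A_1,z_1),\dots,(A_k,z_k)$ are $\alpha$-independent. Let $\alpha'\ge\alpha$ be the threshold and $\phi_{M_1},\dots,\phi_{M_k}$ the witnesses. Residuals are bounded by one, so $\alpha'<1$.

Since $|\phi_{M_i}(A_i,z_i)|>\alpha=2\lambda$, the first term of \eqref{eq:res} exceeds $\alpha/2$ in absolute value. Hence $M_i=A_i$ and
\[
e_\star(A_i,z_i)\,|v_{A_i}-V_{M^\star}(\hat\pi_{A_i})|>\alpha.
\]
Both factors are at most one, so both exceed $\alpha$. The $A_i$ are distinct, because otherwise a witness would exceed $\alpha'$ in absolute value at an earlier point. So the tuple is admissible.

On the other hand, independence and Cauchy--Schwarz give $\sum_{i<j}|\phi_{A_j}(A_i,z_i)|\le k^{3/2}$. With \eqref{eq:large}, this yields $k\le16/(\mu\gamma)^2$, a contradiction. Prefixes of independent sequences are independent, so
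\[
\BE^{M^\star}(\cF,\cD_\Delta,\alpha)\le\frac{16}{(\mu\gamma)^2}=\frac{2^{16}\kappa^2J^2(n+1)^4}{\alpha^{10}}.
\]
Since $\kappa,J=\cO(\iota)$ and $\alpha=\epsilon/3$, the theorem follows. \qed

\section{Proofs for \golf}

The proof of Theorem~\ref{thm:golf} is that of \citet{jin2021}. We include it to show that it needs neither greedy policies nor a product class. It uses the following result from that paper.

\begin{lemma}[{\citealp[Lemma~41]{jin2021}}]\label{lem:pigeon}
Let $\Phi$ consist of functions bounded by one, and suppose that sequences in $\Pi$ that are $\alpha$-independent for $\Phi$ have length at most $d$. If $\phi_k\in\Phi$ and $\mu_k\in\Pi$ satisfy $\sum_{i<k}(\E_{\mu_i}\phi_k)^2\le\beta$ for all $k\le K$, then $\sum_{k\le K}|\E_{\mu_k}\phi_k|=\cO(\sqrt{d\beta K}+d+K\alpha)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:golf}]
For lifted episode $i$, define
\[
\ell^i_h(g,f)=\big(g(s_h^i,a_h^i)-r_h^i-f_{h+1}(s^i_{h+1},\pi_f(s^i_{h+1}))\big)^2.
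\]
In episode $k$, \golf\ plays the policy of a hypothesis $f^k\in\cF$ that maximizes $f_1(s_1,\pi_f(s_1))$ subject to
\[
\sum_{i<k}\ell^i_h(f_h,f)\le\min_{g\in\cG_h}\sum_{i<k}\ell_h^i(g,f)+\beta\qquad\text{for all }h.
\]
If no hypothesis is feasible, it plays an arbitrary one. We take $\beta=c\log(2K\bar H|\cF||\cG|/\epsilon)$ with a large constant $c$.

For $f\in\cF$ and $g\in\cG_h\cup\{f_h\}$, let $Z_i=\ell_h^i(g,f)-\ell_h^i(\cT_hf,f)$. Let $\E_i$ condition either on the earlier episodes, or on those and $(s_h^i,a_h^i)$. In both cases,
\[
|Z_i|\le4,\qquad\E_iZ_i=\E_i\big[(g-\cT_hf)^2(s_h^i,a_h^i)\big],\qquad\E_iZ_i^2\le16\,\E_iZ_i.
\]
By Freedman's inequality and a union bound, with probability at least $1-\epsilon$ we have $\sum_{i<k}Z_i\ge\frac12\sum_{i<k}\E_iZ_i-\beta$ for all $k,h,f,g$ and both conditionings.

On this event, every valid hypothesis is always feasible. Realizability then gives $f_1^k(s_1,\pi_{f^k}(s_1))\ge\bar V^\star_M-\epsilon$. Next take $f=f^k$ and $g=f^k_h$. Feasibility and completeness give $\sum_{i<k}Z_i\le\beta$, and so $\sum_{i<k}\E_iZ_i\le4\beta$.

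We can now apply Lemma~\ref{lem:pigeon} to $\phi_k=f_h^k-\cT_hf^k$ with $\alpha=\epsilon/\bar H$. For $\cD_\cF$, we take $\mu_k$ to be the roll-in distribution of $\pi_{f^k}$ and use Jensen's inequality. For $\cD_\Delta$, we take the point mass at $(s^k_h,a^k_h)$. Azuma's inequality then passes to expectations at an extra cost of $\cO(\sqrt{\beta K})$, with failure probability $\epsilon$. In either case, \eqref{eq:tele} gives
\[
\frac1K\sum_{k=1}^K\big(\bar V^\star_M-\bar V_M(\pi_{f^k})\big)=\cO\big(\epsilon+\bar H\sqrt{d\beta/K}+\bar Hd/K\big).
\]
This is $\cO(\epsilon)$ for $K$ as in the theorem. By soundness, the uniform mixture of the policies $\pi_{f^k}^\downarrow$ has expected suboptimality $\cO(\epsilon)$ in $M$.
\end{proof}

\section{Proofs for the Separations}

Both hard classes consist of bandits: an episode pulls one arm $e$ and observes $o\sim M(e)$. Fix any lift, a lifted policy $\pi$, and a function $g$ of the lifted trajectory. Nothing depends on $M$ before the simulator pulls its arm. So the law $\rho_\pi$ of that arm depends only on $\pi$. Given the arm and the observation, the conditional mean $\Gamma_{\pi,g}(e,o)$ of $g$ does not depend on $M$ either. Therefore
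\begin{equation}\label{eq:sq}
\E_{\bar M,\pi}[g]=\Lambda(M,\pi,g):=\sum_e\rho_\pi(e)\,\E_{o\sim M(e)}\big[\Gamma_{\pi,g}(e,o)\big],\qquad|\Gamma_{\pi,g}|\le\|g\|_\infty.
\end{equation}
The quantity $\Lambda$ is defined for environments outside $\cM$ as well. We will apply it to the temporal difference error
\[
g_{f,h}:=f_h(s_h,a_h)-r_h-f_{h+1}(s_{h+1},\pi_f(s_{h+1})),
\]
which satisfies $|g_{f,h}|\le2$ and $\Lambda(M,\pi,g_{f,h})=\cE_M(f,\pi,h)$ for $M\in\cM$.

\subsection{Proof of Theorem \ref{thm:rollin}}\label{app:rollin}

\paragraph{Step 1. Seeds and views.}
Let $\ell=10m$, $D=\ell+(2\ell+1)m$ and $Q=2^{D-\ell}-1$. A \emph{seed} is a sequence $y=(y_1,\dots,y_m)$ with $y_t=(U_t,W_t,z_t)$. Here $U_t\subset W_t\subset\mathbb F_2^D$ are subspaces of dimensions $\ell$ and $\ell+1$, and $z_t\in\{0,1\}^\ell$. Using fixed enumerations, define the following.
\begin{itemize}
\item $i_t$ is the index of $U_t$ among the $2^{\ell+1}-1$ hyperplanes of $W_t$.
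\item $j_t\in\mathbb Z_Q$ is the index of $W_t$ among the $Q$ subspaces of dimension $\ell+1$ that contain $U_t$.
\item $c_t\in\mathbb Z_Q$ is an injective encoding of $(i_u,z_u)_{u>t}$. It exists because $Q\ge2^{(2\ell+1)(m-1)}$.
\item $b_t=j_t-c_t\bmod Q$.
\end{itemize}
For a \emph{pattern} $p\in\{0,1\}^m$, define
\[
(Y_t^p,\ L_t^p)=\begin{cases}(W_t,\ W_t)&\text{if }p_t=0,\\ ((U_t,z_t,b_t),\ U_t)&\text{if }p_t=1.\end{cases}
\]
We call $Y^p=(Y^p_t)_{t\le m}$ the \emph{view} and $L^p=(L^p_t)_{t\le m}$ the \emph{path}. The view determines both $p$ and the path.

\begin{lemma}\label{lem:views}
Views have the following two properties.
\begin{enumerate}
\item[(a)] If $p_t=1$, then $Y^p$ and $W_t$ determine $y_{t+1},\dots,y_m$.
\item[(b)] Let the seed be uniformly random. Take any set of patterns that agree in their first $t$ positions and have $p_t=0$. Given all their views, $U_t$ is a uniform hyperplane of $W_t$, and $z_t$ is uniform.
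\end{enumerate}
\end{lemma}

\begin{proof}
(a) From $U_t$, $W_t$ and $b_t$ we recover $c_t$, and hence $i_u$, $z_u$ and $c_u$ for all $u>t$. If $p_u=0$, then $W_u$ and $i_u$ give $U_u$. If $p_u=1$, then $U_u$ and $j_u=b_u+c_u$ give $W_u$.

(b) Each component $Y_u^p$ is a function of $y_{\ge u}$. It is also independent of $y_{>u}$. This is clear if $p_u=0$. If $p_u=1$, it holds because $j_u$ is uniform and independent of $(U_u,z_u,y_{>u})$. Applying this for $u=1,\dots,t-1$ in turn shows that the common components $Y^p_1,\dots,Y^p_{t-1}$ are jointly independent of $y_{\ge t}$. All components after position $t$ are functions of $y_{>t}$, which is independent of $y_t$. So the only information about $y_t$ in the views is $W_t$.
\end{proof}

\paragraph{Step 2. The class.}
An arm is a sequence $(L_1,\dots,L_t)$, with $0\le t\le m$, of subspaces of dimension $\ell$ or $\ell+1$. Arms with $t<m$ are \emph{probes}. A probe pays zero and shows a uniform vector from a subspace, called its \emph{answer}. Arms with $t=m$ are \emph{keys}. A key shows only its reward. We call a probe with answer $\{0\}$, or a key with reward zero, \emph{blank}.

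For a seed $y$, define an auxiliary environment $M_y$ as follows. All keys are blank. The probe $(L_1,\dots,L_t)$ has answer $U_{t+1}$ if $L_u\in\{U_u,W_u\}$ for all $u\le t$, and is blank otherwise.

For a view $Y$ with pattern $p$, define the environment $M_Y$ as follows.
\begin{itemize}
\item The key $L^p$ pays one, and all other keys are blank.
\item The probe $(L_1^p,\dots,L_t^p)$ has answer $L^p_{t+1}$.
\item Consider a probe that first differs from $L^p$ at position $u$. If $p_u=1$ and some seed $y'$ with view $Y$ has $W'_u=L_u$, the probe answers as in $M_{y'}$. Otherwise it is blank.
\end{itemize}
By Lemma~\ref{lem:views}(a), the last rule does not depend on the choice of $y'$. Let $\cM$ consist of all the environments $M_Y$.

A subspace takes $\cO(m^3)$ bits to describe, so $\iota=\cO(m^4)$. A learner can follow the path by pulling each of its $m$ probes $\ell+1+\lceil\log_2(m/\epsilon)\rceil$ times and taking the span of the observed vectors. Since $r$ uniform vectors fail to span a $d$-dimensional space with probability at most $2^{d-r}$, it finds the paying key with probability at least $1-\epsilon$.

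\paragraph{Step 3. Earlier policies cannot distinguish later environments.}
Order the patterns lexicographically, draw a uniform seed $y$, and write $M_p$ for $M_{Y^p}$.

\begin{lemma}\label{lem:fool}
Let $p<p'$. Let $\pi$ be determined by $Y^p$. Let $g$, with $|g|\le2$, be determined by the views of the patterns in the interval $[p,p']$. Then
\[
\E_y\big|\Lambda(M_{p'},\pi,g)-\Lambda(M_y,\pi,g)\big|\le2^{1-\ell/2}.
\]
\end{lemma}

\begin{proof}
Let $u$ be the first position where $p$ and $p'$ differ, so that $p_u=0$ and $p'_u=1$. All patterns in $[p,p']$ share their first $u-1$ positions. We call $(L^p_1,\dots,L^p_{u-1})$ the common path. Condition on $Y^p$, which fixes $\rho_\pi$. By \eqref{eq:sq}, it suffices to prove the bound for the difference of the means of $\Gamma_{\pi,g}(e,\cdot)$ at each fixed arm $e$.

Suppose first that $e$ is a prefix of the common path, of length $t-1$ with $t\le u$. If $p'_t=1$, both environments have answer $U_t$. Otherwise $t<u$, and their answers are $W_t$ and $U_t$. Condition further on all views in $[p,p']$. This fixes $\Gamma_{\pi,g}$, while $U_t$ remains a uniform hyperplane of $W_t$ by Lemma~\ref{lem:views}(b). The mean of a function over $U_t$, minus its mean over $W_t$, is its Fourier coefficient at the character of $W_t$ with kernel $U_t$. By Parseval's identity, this difference has mean square at most $4/(2^{\ell+1}-1)$. Its expected absolute value is therefore at most $2^{1-\ell/2}$.

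For every other arm $e=(L_1,L_2,\dots)$, we show that $M_{p'}(e)\ne M_y(e)$ with probability at most $2^{-\ell}$ given $Y^p$. This suffices, since $4\cdot2^{-\ell}\le2^{1-\ell/2}$. There are three cases.
\begin{enumerate}
\item \emph{The arm first leaves the common path at a position $t<u$ with $p_t=0$.} Then it is blank in both environments unless $U_t=L_t$.

\item \emph{The arm first leaves the common path at a position $t<u$ with $p_t=1$.} Then it is blank in both environments unless $L_t=W'_t$ for some seed $y'$ that has the same $p'$-view as $y$. Such a seed has $z'_u=z_u$, because $p'_u=1$. But $z'_u$ can be decoded from $L_t$, $U_t$ and $b_t$, and these are fixed by $e$ and $Y^p$. So this happens for at most one value of $z_u$.

\item \emph{The arm extends the common path by a subspace $L_u$.} If $L_u=W_u$, the two environments agree at $e$, as we may take $y'=y$ in the definition of $M_{p'}$. Otherwise $e$ is blank in both unless $L_u\supseteq U_u$, which forces $U_u=L_u\cap W_u$.
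\end{enumerate}
In each case, a disagreement requires one specific value of $U_t$, $z_u$ or $U_u$, at a position where $p$ is zero. By Lemma~\ref{lem:views}(b) applied to the single pattern $p$, this has probability at most $2^{-\ell}$.
\end{proof}

\paragraph{Step 4. A long independent sequence.}
Fix an $\epsilon$-representation. For each view $Y$, fix a hypothesis that is valid and $\epsilon$-optimal in $\bar M_Y$. Write $f^p$ and $\pi^p$ for the hypothesis and policy attached to $Y^p$. For $p<p'<p''$, validity of $f^{p'}$ gives
\[
\cE_{M_{p''}}(f^{p'},\pi^p,h)=\Lambda(M_{p''},\pi^p,g_{f^{p'},h})-\Lambda(M_{p'},\pi^p,g_{f^{p'},h}).
\]
Apply Lemma~\ref{lem:fool} to the pairs $(p,p'')$ and $(p,p')$. The right side then has expected absolute value at most $4\cdot2^{-5m}$. There are at most $2^{3m}$ triples, so we can fix a seed with
\begin{equation}\label{eq:small}
\sum_{p<p'<p''}\ \sum_h\big|\cE_{M_{p''}}(f^{p'},\pi^p,h)\big|\le4\bar H4^{-m}.
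\end{equation}
If $4\bar H4^{-m}>\epsilon/\bar H$, the lower bound in the theorem is negative. So we may assume that \eqref{eq:small} is at most $\epsilon/\bar H$.

By the pigeonhole principle, there is a set $S$ of at least $2^m/40$ patterns whose values $\bar V^\star_{M_p}$ lie within $1/40$ of each other. Let $p''$ be its last element, and take $M=M_{p''}$ as the real environment.

Consider any other $p\in S$. By soundness in $M_p$, the decoded policy $(\pi^p)^\downarrow$ pulls the key $L^p$ with probability at least $1-5\epsilon$. This key is blank in $M$. By soundness in $M$, we get $\bar V^\star_M-\bar V_M(\pi^p)\ge(1-6\epsilon)/4$. On the other hand, $f^p$ predicts a value of at least $\bar V^\star_M-1/40-\epsilon$. So \eqref{eq:tele} gives
\[
\sum_h\cE_M(f^p,\pi^p,h)\ge\frac{1-6\epsilon}4-\frac1{40}-\epsilon>\epsilon.
\]
Hence there is a step $h$ at which at least $(|S|-1)/\bar H$ of these patterns have $\cE_M(f^p,\pi^p,h)>\epsilon/\bar H$. List their roll-in distributions at step $h$ in lexicographic order. By \eqref{eq:small}, they form an $\epsilon/\bar H$-independent sequence, with the residuals of the $f^p$ as witnesses. \qed

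\subsection{Proof of Proposition \ref{prop:others}}

\paragraph{Step 1. The class.}
The environments are $M_{\theta,b}$, for $\theta\in\{0,1\}^m$ and $b\in\{0,\frac12,1\}$. There are $m$ probes, and probe $i$ pays zero and shows $\theta_i$. There is one key for each $u\in\{0,1\}^m$. Key $\theta$ pays a Bernoulli reward with mean $b$, and every other key pays a Bernoulli reward with mean $1/2$.

A learner reads $\theta$ and pulls key $\theta$ once. It outputs that key if the reward is one, and another key otherwise. The output is always optimal, so $n(\cM,\epsilon)\le m+1$.

\paragraph{Step 2. A wrong hypothesis for each $\theta$.}
Fix an $\epsilon$-representation and a value of $\theta$. For any real policy, the suboptimalities in $M_{\theta,0}$ and $M_{\theta,1}$ sum to at least $1/2$. By soundness, the two suboptimalities of any deterministic lifted policy sum to at least $1/8-\epsilon/2$.

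Let $\pi^0$ and $\pi^1$ be the policies given by realizability in these two environments. Put $\delta(\pi)=\bar V_{M_{\theta,1}}(\pi)-\bar V_{M_{\theta,0}}(\pi)$. Then
\[
\delta(\pi^1)-\delta(\pi^0)\ge2(1/8-\epsilon/2-2\epsilon)\ge1/8,
\]
so $|\delta(\pi^b)|\ge1/16$ for some $b\in\{0,1\}$. Let $f^\theta$ be the corresponding hypothesis, and let $\pi^\theta$ be its policy.

By \eqref{eq:sq}, the value of a policy in $\bar M_{\theta,1/2}$ is the average of its values in $\bar M_{\theta,0}$ and $\bar M_{\theta,1}$. So in $\bar M_{\theta,1/2}$, the hypothesis $f^\theta$ mispredicts its own value by at least $1/32$. By \eqref{eq:tele} and the pigeonhole principle, there are a step $h$ and a set $\Theta$ with $|\Theta|\ge2^m/\bar H$ such that
\begin{equation}\label{eq:eta}
\sum_\zeta d_\theta^{\pi^\theta}(\zeta)\,|\phi^\theta(\zeta)|\ge\eta:=\frac1{32\bar H}\qquad\text{for all }\theta\in\Theta.
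\end{equation}
Here $\zeta$ ranges over state-action pairs at step $h$. The function $\phi^\theta$ is the residual of $f^\theta$, and $d_\theta^\pi$ is the roll-in distribution of $\pi$, both in $\bar M_{\theta,1/2}$.

\paragraph{Step 3. The residuals barely overlap.}
Let $\omega_u^\pi(\zeta)$ be the probability that, under $\pi$, the simulator pulls key $u$ and the agent visits $\zeta$, when that key has mean $1/2$. It does not depend on $\theta$, and $d^\pi_\theta(\zeta)\ge\sum_u\omega^\pi_u(\zeta)$ for every $\theta$.

Apply \eqref{eq:sq} to $g=g_{f^\theta,h}\cdot\one\{(s_h,a_h)=\zeta\}$. Its mean is zero in the environment where $f^\theta$ is valid, and that environment differs from $M_{\theta,1/2}$ only at key $\theta$. Hence, for every $\pi$,
\begin{equation}\label{eq:needle}
d^\pi_\theta(\zeta)\,|\phi^\theta(\zeta)|=\frac{\rho_\pi(\theta)}2\,\big|\Gamma_{\pi,g}(\theta,1)-\Gamma_{\pi,g}(\theta,0)\big|\le2\,\omega^\pi_\theta(\zeta).
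\end{equation}
Call $\zeta$ \emph{live} if $\omega^\pi_u(\zeta)>0$ for some $\pi$ and $u$. For that $\pi$, \eqref{eq:needle} gives $|\phi^\theta(\zeta)|\le2\omega^\pi_\theta(\zeta)/\sum_u\omega^\pi_u(\zeta)$. Therefore
\begin{equation}\label{eq:overlap}
\sum_{\theta\in\Theta}|\phi^\theta(\zeta)|\le2\qquad\text{for every live }\zeta.
\end{equation}

\paragraph{Step 4. Coverability.}
Let $C$ be the coverability of $\bar M_{0,1/2}$, attained at step $h$ by a distribution $\nu$. Then $\omega_\theta^{\pi^\theta}\le d_0^{\pi^\theta}\le C\nu$. By \eqref{eq:eta}, Jensen's inequality and \eqref{eq:needle},
\[
\eta^2\le\sum_\zeta d_\theta^{\pi^\theta}(\zeta)\,\phi^\theta(\zeta)^2\le2C\sum_{\zeta\text{ live}}\nu(\zeta)\,|\phi^\theta(\zeta)|.
\]
Summing over $\Theta$ and using \eqref{eq:overlap} gives $|\Theta|\eta^2\le4C$. Thus $C\ge2^{m-12}/\bar H^3$.

\paragraph{Step 5. Eluder dimension.}
By \eqref{eq:eta}, each $\theta\in\Theta$ has a point $\zeta_\theta$ with $d_\theta^{\pi^\theta}(\zeta_\theta)>0$ and $|\phi^\theta(\zeta_\theta)|\ge\eta>\epsilon/\bar H$. This point is live by \eqref{eq:needle}. Let $k=\lfloor\sqrt{\epsilon2^m}/\bar H\rfloor$, and draw $\theta_1,\dots,\theta_k$ independently and uniformly from $\Theta$. By \eqref{eq:overlap},
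\[
\E\sum_{i<j}|\phi^{\theta_j}(\zeta_{\theta_i})|\le\frac{k^2}{|\Theta|}\le\frac\epsilon{\bar H}.
\]
So for some draw, the points $\zeta_{\theta_1},\dots,\zeta_{\theta_k}$ are $\epsilon/\bar H$-independent, with witnesses $\phi^{\theta_1},\dots,\phi^{\theta_k}$. By completeness, each witness is the difference of a function in $\cF_h$ and a function in $\cG_h$. Hence $\dim_{\rm E}(\cF_h\cup\cG_h,\epsilon/\bar H)\ge k$. \qed

\end{document}
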